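\documentclass[12pt, twoside]{amsart}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\id{\mathbf 1}
\newcommand\F{{\mathcal F}}
\newcommand\G{{\mathcal G}}
\newcommand\ff{{\mathbb F}}
\newcommand\GG{{\mathbb G}}
\renewcommand\P{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\E{{\mathbb E}}
\newcommand\oE{\overline{\mathbb E}}

\begin{document}

\title[Entropy of a delayed last passage time]{Entropy of a last passage time disclosed with a delay, and the dimension of harmonic measure}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A last passage time $\tau$ disclosed with a delay $\delta>0$ is a thin time, so it has an entropy $H(\tau+\delta)$ in the sense of Aksamit. This entropy is the logarithmic utility that an insider earns after the disclosure. For honest times bounded by one in a Brownian filtration it is at most $\log(1/\delta)+O(1)$, and the coefficient $1$ cannot be lowered. We prove that if $\tau\leq 1$ is the last passage time of an $n$-dimensional Brownian motion in a closed space-time set, then $H(\tau+\delta)\leq\frac{199}{200}\log(1/\delta)+3$ for $\delta\leq1$, whatever the set and whatever $n$. For compact subsets of $\R^n$, $n\geq3$, we express the lower growth exponent of the insider's wealth through the local dimension of the equilibrium measure. It follows that harmonic measure of any open subset of $\R^n$, $n\geq 3$, is carried by a set of Hausdorff dimension at most $n-\frac1{100}$. Thus the gap in Bourgain's theorem is bounded below independently of $n$.
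\end{abstract}

\maketitle

\section{Introduction}

Entropy has served as a measure of an enlargement of filtration since the work of Meyer \cite{meyer} and Yor \cite{yor} on partitions revealed at time zero. It was later identified with the additional logarithmic utility of an insider, see \cite{AIS,ADI}. Meyer asked how to measure knowledge that enters the system progressively. Aksamit \cite{aksamit} answered this for thin times \cite{thin}, that is, random times $\vartheta$ whose graph is covered by the disjoint graphs of stopping times $T_k$. Her entropy is
\begin{equation}\label{entropy}
H(\vartheta):=-\sum_k\E\left[\id_{\{\vartheta=T_k<\infty\}}\log\P(\vartheta=T_k<\infty|\F_{T_k})\right],
\end{equation}
and in a complete continuous market it is the utility gained after $\vartheta$.

Last passage times, the classical examples of the theory, are usually not thin. The insider then has an arbitrage immediately after the time, and her utility is infinite, see \cite{imkeller,FJS}. However, a last passage time $\tau$ becomes thin once it is delayed by any $\delta>0$. We therefore measure the perturbation caused by $\tau$ through the growth of $H(\tau+\delta)$ as $\delta\downarrow0$.

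For $\tau\leq1$ an elementary argument gives $H(\tau+\delta)\leq\log(1/\delta)+O(1)$. The coefficient $1$ is optimal among the honest times of a one-dimensional Brownian filtration. Our main result, Theorem \ref{main}, is that last passage times of Brownian motion itself stay a fixed distance below this bound. If $B$ is a Brownian motion in $\R^n$, the set $\Gamma\subset[0,1]\times\R^n$ is closed, and $\tau$ is the last time at which $(t,B_t)\in\Gamma$, then
\begin{equation}\label{intro:main}
H(\tau+\delta)\leq\frac{199}{200}\log\frac1\delta+3,\qquad 0<\delta\leq1 .
\end{equation}
No regularity of $\Gamma$ is needed, and neither constant depends on $n$.

The rate of growth has a geometric meaning. Let $\tau$ be the last visit to a compact set $K\subset\R^n$, $n\geq3$. Theorem \ref{th:dim} shows that the lower growth exponent of the insider's optimal wealth is $(D-n+2)/2$, where $D$ is the lower local dimension at $B_\tau$ of the equilibrium measure of $K$. The entropy bound thus becomes a statement of potential theory (Theorem \ref{th:harm}):

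\smallskip
\emph{For every $n\geq3$, harmonic measure of any open subset of $\R^n$ is carried by a set of Hausdorff dimension at most $n-\frac1{100}$.}
\smallskip

To put this in context, let $b_n$ be the largest number such that every harmonic measure in $\R^n$ is carried by a set of dimension at most $n-b_n$. After Makarov's theorem on simply connected domains \cite{makarov}, Jones and Wolff \cite{JW} proved that $b_2=1$. Bourgain \cite{bourgain} proved that $b_n>0$, and Wolff's examples \cite{wolff} show that $b_n<1$ for $n\geq3$. The best explicit lower bounds that we know of are due to Badger and Genschaw \cite{BG}:
\[
b_3\geq10^{-15},\qquad b_4\geq2\cdot10^{-26},\qquad b_n\geq c\,n^{-2n(n-1)}/\log n .
\]
The value $b_n=1/(n-1)$ has been proposed, see Bishop \cite{bishop} and the discussion in \cite{BG}. We obtain $b_n\geq1/100$ for all $n\geq 3$. Hence $b_n\geq1/(n-1)$ for $n\geq101$, and the proposed equality is false for $n\geq102$. We do not determine $b_n$ for any $n\geq3$, nor the best coefficient in \eqref{intro:main}.

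The idea of the proof is as follows. After $\tau$ the path is a Brownian motion plus an information drift, which keeps it off $\Gamma$. By the elementary bound, this drift spends on average at most one unit of energy per unit of logarithmic time. Its total energy is in general infinite, but it becomes finite if the early part of the drift is applied later. Postponing the drift in this way does not change the later positions of the path. So an \emph{unconditioned} Brownian motion started from $(\tau,B_\tau)$ avoids $\Gamma$ during $[s,2s]$ with a probability that is bounded below on average over $\log s$. The set of times spent in $\Gamma$ is therefore porous, which lowers the entropy. The porosity is measured on the time axis, and this is why $n$ plays no role.

Several ingredients are borrowed. The identity between entropy and energy comes from \cite{yor,aksamit}. Spreading a displacement over time before applying Girsanov's theorem is the mechanism behind dimension-free Harnack inequalities \cite{ATW,AC}. That mean porosity lowers dimension is well known, see \cite{KR} and, for an approach through entropy, \cite{shmerkin}. We prove the explicit one-sided version that we need in Appendix \ref{app}. The link between last passage times and equilibrium measures is due to Chung \cite{chung}.

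\section{Progressive enlargement with a delayed honest time}
\label{s:2}

\subsection{Preliminaries}

Let $B$ be a Brownian motion in $\R^n$, $n\geq1$, started at $0$, and let $\ff=(\F_t)_{t\geq0}$ be its augmented filtration. Let $M\subset[0,\infty)$ be a closed optional set containing $0$. We assume throughout that the honest time
\[
\tau:=\sup M
\]
is a.s. finite. We denote by $\GG=(\G_t)_{t\geq0}$ the progressive enlargement of $\ff$ with $\tau$.

Let $Z_t:=\P(\tau>t|\F_t)$, and let $A^o$ be the dual optional projection of $\id_{\{\tau\leq\cdot\}}$, with a jump at $0$ allowed. Thus
\begin{equation}\label{dual}
\E[Y_\tau]=\E\Big[\int_{[0,\infty)}Y_t\,dA^o_t\Big]\quad\text{for every optional }Y\geq0 .
\end{equation}
In particular $dA^o$ is carried by $M$. The process $m:=A^o+Z$ is a martingale, which we write as $m=1+\int\psi\cdot dB$. Since $A^o$ is constant after $\tau$, the process $1-Z$ is continuous on $(\tau,\infty)$. It is strictly positive there, because $1-Z_-$ is the predictable projection of $\id_{\{\tau<\cdot\}}$. It tends to $1$ at infinity.

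We use the decomposition formula for honest times, see \cite{barlow}, \cite[Chapitre V]{j} or \cite[Chapter 5]{aj}. Every $\ff$-local martingale $X$ is a $\GG$-semimartingale, and its drift after $\tau$ is $-d\langle X,m\rangle/(1-Z_-)$. By L\'evy's characterisation,
\begin{equation}\label{decomp}
B_{\tau+t}=B_\tau+W_t+\int_0^t\alpha_r\,dr,\qquad \alpha_r:=-\frac{\psi_{\tau+r}}{1-Z_{\tau+r}},
\end{equation}
where $W$ is a Brownian motion in the filtration $(\G_{\tau+t})_{t\geq0}$ and the integral converges absolutely. The same holds under $\P(\,\cdot\,|\Lambda)$ for any $\Lambda\in\G_\tau$ of positive probability.

\subsection{Adding a delay}

The next two lemmas adapt the computations of \cite{yor} and \cite[Section 3.2]{aksamit} to this setting.

\begin{lemma}\label{l:thin}
For each $\delta>0$ the time $\tau+\delta$ is thin, and
\[
H(\tau+\delta)=\E\left[-\log(1-Z_{\tau+\delta})\right].
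\]
\end{lemma}

\begin{proof}
Put $g_t:=\sup(M\cap[0,t])$. The optional set $\{t:t-g_t=\delta\}$ contains $\tau+\delta$, and its points are at least $\delta$ apart. Its successive points $T_k$ are therefore stopping times exhausting $\tau+\delta$. On $\{T_k<\infty\}$ we have $\tau+\delta=T_k$ if and only if $\tau\leq T_k$. So the conditional probability in \eqref{entropy} equals $1-Z_{T_k}$.
\end{proof}

For $\Lambda\in\G_\tau$ with $\P(\Lambda)>0$ we set
\[
H_\Lambda(\delta):=\E\left[-\log(1-Z_{\tau+\delta})\,|\,\Lambda\right],\qquad
h_\Lambda(r):=\tfrac12\E\left[|\alpha_r|^2\,|\,\Lambda\right].
\]

\begin{lemma}\label{l:energy}
For any $\G_\tau$-measurable $\eta$ with values in $(0,\infty)$,
\begin{equation}\label{energy}
\E\left[-\log(1-Z_{\tau+\eta})\,|\,\Lambda\right]=\frac12\E\Big[\int_\eta^\infty|\alpha_r|^2dr\,\Big|\,\Lambda\Big].
\end{equation}
In particular $H_\Lambda(\delta)=\int_\delta^\infty h_\Lambda(r)\,dr$.
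\end{lemma}

\begin{proof}
After $\tau$ we have $d(1-Z)=-\psi\cdot dB$. By \eqref{decomp} and It\^o's formula, for $t\geq\eta$,
\begin{equation}\label{R}
R_t:=\frac{1-Z_{\tau+\eta}}{1-Z_{\tau+t}}=\exp\Big(-\int_\eta^t\alpha_r\cdot dW_r-\frac12\int_\eta^t|\alpha_r|^2dr\Big).
\end{equation}
This local martingale starts from $1$ and is bounded below by its limit $1-Z_{\tau+\eta}>0$. By Doob's maximal inequality, $\sup_t|\log R_t|$ is integrable conditionally on $\G_{\tau+\eta}$. Stop when $\int_\eta^t|\alpha_r|^2dr$ reaches $j$, take logarithms and conditional expectations in \eqref{R}, and let $j\to\infty$. This gives
\[
-\log(1-Z_{\tau+\eta})=\frac12\E\Big[\int_\eta^\infty|\alpha_r|^2dr\,\Big|\,\G_{\tau+\eta}\Big],
\]
and \eqref{energy} follows.
\end{proof}

\begin{lemma}\label{l:trivial}
Suppose that $\tau\leq T$ on $\Lambda$, for a constant $T$, and let $p:=\P(\Lambda)$. Then
\[
H_\Lambda(\delta)\leq\log\frac1\delta+C_0\quad\text{for }0<\delta\leq1,\qquad\text{where }C_0:=\log\frac{T+1}{p}.
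\]
\end{lemma}

\begin{proof}
Since $\E[\id_{\{\tau\leq t\}}/(1-Z_t)]\leq1$ for each $t$,
\[
\E\Big[\id_\Lambda\int_0^\delta\frac{dr}{1-Z_{\tau+r}}\Big]\leq\int_0^{T+1}\E\Big[\frac{\id_{\{\tau\leq t\}}}{1-Z_t}\Big]dt\leq T+1 .
\]
Jensen's inequality gives $\delta^{-1}\int_0^\delta H_\Lambda(r)\,dr\leq\log\frac{T+1}{p\delta}$. By Lemma \ref{l:energy}, $H_\Lambda$ is nonincreasing.
\end{proof}

\begin{remark}\label{r:bessel}
The coefficient of $\log(1/\delta)$ in Lemma \ref{l:trivial} cannot be lowered. Take $n=1$ and $\theta\in(0,1)$. Let $X$ be the squared Bessel process given by $dX=2\sqrt X\,dB+(2-2\theta)dt$, $X_0=0$, and let $M$ be its zero set in $[0,1]$. Started from $x$, this process reaches $0$ at a time distributed as $x/(2\gamma_\theta)$, where $\gamma_\theta$ is a gamma variable of index $\theta$. Hence $1-Z_t\leq C(X_t/(1-t))^\theta$ for $t<1$.

Put $x_\delta:=\max_{r\leq\delta}X_{\tau+r}$. The martingale part of $X$ is a Brownian motion run with the clock $4\int X\,dt$. H\"older continuity gives $x_\delta\leq2\delta+C_\varepsilon(\delta x_\delta)^{1/2-\varepsilon}$ for every small $\varepsilon>0$, with a random constant $C_\varepsilon$. Thus $x_\delta\leq\delta^{1-o(1)}$. As $\tau<1$ a.s., Fatou's lemma yields $\liminf_{\delta\downarrow0}H(\tau+\delta)/\log(1/\delta)\geq\theta$.
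\end{remark}

\section{Entropy of a delayed last passage time}
\label{s:3}

\subsection{Main result}

From now on $\Gamma$ is a closed subset of $[0,\infty)\times\R^n$ and
\begin{equation}\label{Gamma}
M=\{0\}\cup\{t\geq0:(t,B_t)\in\Gamma\}.
\end{equation}
We allow conditioning on the place of the last passage, since this is needed in Section \ref{s:4}.

\begin{theorem}\label{main}
Let $n\geq1$, let $M$ be given by \eqref{Gamma}, and assume that $\tau=\sup M$ is a.s. finite. Let $E\subset[0,T]\times\R^n$ be a Borel set such that $\Lambda:=\{(\tau,B_\tau)\in E\}$ has probability $p>0$. Then
\begin{equation}\label{e:main}
H_\Lambda(\delta)\leq\frac{199}{200}\log\frac1\delta+2\log\frac{4(T+3)}{p},\qquad0<\delta\leq1 .
\end{equation}
If $\tau\leq1$ a.s., then $H(\tau+\delta)\leq\frac{199}{200}\log\frac1\delta+3$ for $0<\delta\leq1$.
\end{theorem}

\subsection{Proof of Theorem \ref{main}}

Define the random measure
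\[
\mu(dt):=\frac1p\,\id_E(t,B_t)\,dA^o_t .
\]
It is carried by $M\cap[0,T]$, and its expected mass is $1$. Thus
\[
\oE[Y]:=\E\Big[\int Y_t\,\mu(dt)\Big]
\]
is the expectation of a measurable process $Y$ under a probability measure on $\Omega\times[0,T]$. By \eqref{dual}, $\oE[Y]=\E[Y_\tau|\Lambda]$ for optional $Y\geq0$. Since $\mu$ is optional, a general $Y\geq0$ may be replaced in $\oE[Y]$ by its optional projection.

We fix the constants
\[
\lambda:=2.03,\qquad k:=4+\log\lambda .
\]
Until the last step we assume that $\delta\leq1/200$, and we put $s_0:=200\,\delta$. The process
\[
\Pi_t:=\int_{s_0}^1\id_{\{M\cap[t+s,\,t+\lambda s]=\emptyset\}}\frac{ds}{s}
\]
counts the scales at which $M$ has a hole to the right of $t$. We first show that $\oE[\Pi]$ is large, and then that this lowers the entropy.

\medskip
\emph{Step 1. The probability of a hole.} Fix $s>0$ and let
\[
f_s(t,x):=\P\big((t+r,x+B_r)\notin\Gamma\text{ for all }r\in[s,\lambda s]\big).
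\]
By the strong Markov property, $f_s(t,B_t)$ is the optional projection of the indicator in the definition of $\Pi$. Therefore
\begin{equation}\label{Pi}
\oE[\Pi]=\int_{s_0}^1\E[f_s(\tau,B_\tau)|\Lambda]\,\frac{ds}s .
\end{equation}
We claim that
\begin{equation}\label{hole}
\E[f_s(\tau,B_\tau)|\Lambda]\geq e^{-\Xi(s)},\qquad
\Xi(s):=2\int_0^s\sqrt{\frac rs}\,h_\Lambda(r)\,dr+\int_s^{\lambda s}h_\Lambda(r)\,dr .
\end{equation}

We work under $\P(\,\cdot\,|\Lambda)$, in the filtration $(\G_{\tau+r})_{r\geq0}$. Let $\phi(r):=\min(r^2/s,r)$, and postpone the drift in \eqref{decomp} by setting
\[
X_r:=W_r+\int_0^{\phi(r)}\alpha_v\,dv=W_r+\int_0^r\beta_v\,dv,\qquad\beta_v:=\phi'(v)\,\alpha_{\phi(v)} .
\]
The process $\beta$ is progressively measurable because $\phi(v)\leq v$. For $v<s$ we have $\phi'(v)=2\sqrt{\phi(v)/s}$, so the substitution $r=\phi(v)$ gives
\[
\frac12\E\Big[\int_0^{\lambda s}|\beta_v|^2dv\,\Big|\,\Lambda\Big]=\Xi(s).
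\]
For $r\geq s$ we have $\phi(r)=r$, hence $B_\tau+X_r=B_{\tau+r}$. By the definition of $\tau$, it follows that a.s.
\[
(\tau+r,B_\tau+X_r)\notin\Gamma\quad\text{for all }r\in[s,\lambda s].
\]
By Lemma \ref{l:girsanov}, the same event with $W$ in place of $X$ has probability at least $e^{-\Xi(s)}$. Since $W$ is independent of $(\tau,B_\tau)$, this is \eqref{hole}.

\medskip
\emph{Step 2. Averaging over scales.} By Fubini's theorem and Lemmas \ref{l:energy} and \ref{l:trivial},
\begin{align*}
\int_{s_0}^1\Xi(s)\frac{ds}s
&\leq4\int_0^\infty\min\big(1,\sqrt{r/s_0}\big)\,h_\Lambda(r)\,dr+\log\lambda\int_{s_0}^\infty h_\Lambda(r)\,dr\\
&=4\int_0^1H_\Lambda(s_0v^2)\,dv+H_\Lambda(s_0)\log\lambda\\
&\leq k\Big(\log\frac1{s_0}+C_0+2\Big).
\end{align*}
We combine this with \eqref{Pi}, \eqref{hole} and the inequality $e^{-x}\geq e^{-k}(1+k-x)$. The result is
\begin{equation}\label{many}
\oE[\Pi]\geq e^{-k}\Big(\log\frac1{s_0}-k(C_0+2)\Big).
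\end{equation}

\medskip
\emph{Step 3. Holes force $\mu$ to concentrate.} Divide $[0,\infty)$ into the cells $[j\delta,(j+1)\delta)$, $j\geq0$. Define an optional process $\kappa$ by
\[
\kappa_t:=\mu([j\delta,t])\quad\text{for }t\in[j\delta,(j+1)\delta).
\]
With $L:=T+3$, we claim that
\begin{equation}\label{conc}
\oE\Big[\big(e^{\frac35\Pi}/\kappa\big)^{1/2}\Big]\leq2\sqrt{L/\delta}.
\end{equation}

We argue path by path. Let $F$ be the union of the closures of the cells that meet $M\cap[0,L]$. Every point of $F$ is within distance $\delta$ of $M$. Let $w_L$ be the weight associated with $F$ in Lemma \ref{l:kraft}. For each cell $I$ meeting $M\cap[0,T]$ put $w_I:=\delta^{-1}\int_Iw_L(u)\,du$. These cells lie in $F\cap[0,L]$, so Lemma \ref{l:kraft} gives
\begin{equation}\label{sumw}
\sum_Iw_I\leq L/\delta .
\end{equation}

Let $t\leq T$ and $u$ belong to such a cell $I$. Suppose that $s\in[s_0,1]$ and that $M$ does not meet $[t+s,t+\lambda s]$. Put $v:=1.01s$. Since $0.01s\geq2\delta$,
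\[
u+v\geq t+s+\delta\qquad\text{and}\qquad u+2v\leq t+\lambda s-\delta<L .
\]
Hence $(u+v,u+2v)\subset(-\infty,L)\setminus F$. As $dv/v=ds/s$, we get $w_L(u)\geq e^{\frac35\Pi_t}$. Averaging over $u\in I$ gives $w_I\geq e^{\frac35\Pi_t}$.

On each cell, $\kappa$ is the right-continuous distribution function of $\mu$. Therefore $\int_I\kappa^{-1/2}d\mu\leq2\sqrt{\mu(I)}$. By the Cauchy--Schwarz inequality and \eqref{sumw},
\[
\int\big(e^{\frac35\Pi_t}/\kappa_t\big)^{1/2}\mu(dt)\leq2\sum_I\sqrt{w_I\,\mu(I)}\leq2\sqrt{L/\delta}\,\sqrt{\mu([0,T])}.
\]
Taking expectations gives \eqref{conc}, because $\E[\mu([0,T])]=1$.

\medskip
\emph{Step 4. From $\mu$ to the entropy.} Write $t_I$ for the right endpoint of a cell $I$, and $\tau'$ for the right endpoint of the cell containing $\tau$. Since $\mu(I)$ is $\F_{t_I}$-measurable,
\begin{equation}\label{compare}
\E\Big[\frac{\kappa_\tau}{1-Z_{\tau'}}\,\Big|\,\Lambda\Big]\leq\frac1p\sum_I\E\Big[\mu(I)\frac{\id_{\{\tau\leq t_I\}}}{1-Z_{t_I}}\Big]\leq\frac1p\sum_I\E[\mu(I)]=\frac1p .
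\end{equation}
The law of $\kappa_\tau$ given $\Lambda$ is the law of $\kappa$ under $\oE$. By \eqref{conc} and \eqref{compare}, both $\kappa^{-1/2}$ and $\kappa$ are integrable, and so is $\log\kappa$. Jensen's inequality turns these two estimates into
\begin{align*}
\tfrac35\,\oE[\Pi]-\oE[\log\kappa]&\leq\log(4L/\delta),\\
\oE[\log\kappa]+\E[-\log(1-Z_{\tau'})|\Lambda]&\leq\log(1/p).
\end{align*}
The variable $\tau'-\tau$ is $\G_\tau$-measurable with values in $(0,\delta]$. So \eqref{energy} shows that $H_\Lambda(\delta)\leq\E[-\log(1-Z_{\tau'})|\Lambda]$. Adding the two inequalities, we obtain
\begin{equation}\label{HPi}
H_\Lambda(\delta)\leq\log\frac{4L}{p\,\delta}-\frac35\,\oE[\Pi].
\end{equation}

\medskip
\emph{Step 5. Conclusion.} Let $c:=\frac35e^{-k}=0.00541\ldots$ By \eqref{many} and \eqref{HPi},
\[
H_\Lambda(\delta)\leq\log\frac{4L}{p\,\delta}-c\Big(\log\frac1{200\,\delta}-k(C_0+2)\Big).
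\]
For $1/200<\delta\leq1$ the last bracket is negative, so this inequality also holds there, by Lemma \ref{l:trivial}. We have $c>1/200$, $ck<0.03$ and $c\log200<0.03$. Hence, for all $\delta\in(0,1]$,
\[
H_\Lambda(\delta)\leq\frac{199}{200}\log\frac1\delta+\log\frac{4L}p+0.03\,C_0+0.09 .
\]
This implies \eqref{e:main}. For $T=p=1$ the additive constant is $\log16+0.03\log2+0.09<3$, which gives the last assertion by Lemma \ref{l:thin}.\qed

\begin{remark}
The special form \eqref{Gamma} of $M$ is used only in Step 1. There it ensures that two paths which agree from time $s$ on visit $\Gamma$ at the same times after $s$. The zero set in Remark \ref{r:bessel} depends on the whole past of $B$ and does not have this property.
\end{remark}

\section{Additional logarithmic utility and the dimension of harmonic measure}
\label{s:4}

\subsection{The wealth of a delayed insider}

Consider a market with a constant risk-free asset and $n$ risky assets, $dS^i=S^i\,dB^i$. An agent who observes $\ff$ cannot increase her expected logarithmic utility by trading. An insider learns $\tau$ at time $\tau+\delta$, and from then on invests one unit of capital. Her wealth is $V=\mathcal E(\int\pi\cdot dB)$, where $\pi$ is $\GG$-predictable, locally square integrable, and zero up to $\tau+\delta$.

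Take $\eta=\delta$ in \eqref{R}. By \eqref{decomp}, the product $V_{\tau+t}R_t$, $t\geq\delta$, is a positive local martingale started from $1$. Hence $V_\infty$ exists and $\E[V_\infty/V^\delta]\leq1$, where
\[
V^\delta:=\frac1{1-Z_{\tau+\delta}} .
\]
The strategy $\pi_{\tau+t}=\alpha_t\id_{\{t>\delta\}}$ has terminal wealth $V^\delta$. So $V^\delta$ is the log-optimal terminal wealth, and $\E[\log V^\delta]=H(\tau+\delta)$, in agreement with \cite[Section 4]{aksamit}.

We now let $n\geq3$ and $\Gamma=[0,\infty)\times K$, where $K\subset\R^n\setminus\{0\}$ is a nonpolar compact set. Then $\tau<\infty$ a.s., and $\{\tau>0\}$ is the event that $B$ hits $K$. Let $N(x,y)=c_n|x-y|^{2-n}$ be the Green function of Brownian motion, and let $e_K$ be the equilibrium measure of $K$. We recall the following facts from \cite{chung} and \cite[Chapter 3]{PS}. The probability of never visiting $K$ at a positive time, starting from $x$, is
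\[
q(x)=1-\int N(x,y)\,e_K(dy).
\]
The function $q$ is subharmonic and vanishes $e_K$-almost everywhere. Moreover,
\begin{equation}\label{chung}
\P(B_\tau\in dy,\ \tau>0)=N(0,y)\,e_K(dy).
\end{equation}
By the strong Markov property, $1-Z$ and $q(B)$ are indistinguishable.

We write $\mathrm B(\xi,r)$ for the open ball, and
\[
D(\xi):=\liminf_{r\downarrow0}\frac{\log e_K(\mathrm B(\xi,r))}{\log r}
\]
for the lower local dimension of $e_K$. The potential of $e_K$ is bounded, so $D\geq n-2$.

\begin{theorem}\label{th:dim}
Let $n\geq3$, and let $\tau$ be the last passage time of $B$ in a nonpolar compact set $K\subset\R^n\setminus\{0\}$. Then, a.s. on $\{\tau>0\}$,
\[
\liminf_{\delta\downarrow0}\frac{\log V^\delta}{\log(1/\delta)}=\frac{D(B_\tau)-n+2}{2}\leq\frac{199}{200}.
\]
\end{theorem}

\begin{proof}
Denote the lower limit by $\chi$, and recall that $V^\delta=1/q(B_{\tau+\delta})$.

\emph{Step 1. The lower bound on $\chi$.} Put $\xi:=B_\tau$. By \eqref{chung} we have $q(\xi)=0$ a.s. on $\{\tau>0\}$. Since $\chi\geq0$, we may assume that $D(\xi)>n-2$. Take $a$ with $n-2<a<D(\xi)$. By Newton's theorem, the mean of $q$ over the sphere $\partial\mathrm B(\xi,r)$ equals
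\[
c_n\int\big(|y-\xi|^{2-n}-r^{2-n}\big)^+e_K(dy)=c_n(n-2)\int_0^r\frac{e_K(\mathrm B(\xi,v))}{v^{n-1}}\,dv=O(r^{a-n+2}).
\]
As $q$ is nonnegative and subharmonic, the Poisson formula gives a bound of the same order for its supremum over $\mathrm B(\xi,r/2)$. For any $\varepsilon>0$ we have $|B_{\tau+\delta}-\xi|\leq\delta^{1/2-\varepsilon}$ for all small $\delta$. Hence $\chi\geq(a-n+2)(1/2-\varepsilon)$. Now let $\varepsilon\downarrow0$ and $a\uparrow D(\xi)$.

\emph{Step 2. The upper bound on $\chi$.} Fix $\varepsilon\in(0,1)$ and let $r=2^{-j}$. For each dyadic cube $Q$ of side $r$ meeting $K$, let $Q^*$ be its closed $r^{1-\varepsilon}$-neighbourhood, and put
\[
\eta_Q:=r^{2-n+(n+1)\varepsilon}\,e_K(3Q).
\]
Let $\Delta_j$ be the event that $\tau>0$ and that, for the cube $Q$ containing $B_\tau$,
\[
B_{\tau+\delta}\in Q^*\quad\text{and}\quad q(B_{\tau+\delta})\leq\eta_Q\qquad\text{for all }\delta\in[r^2,2r^2].
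\]
For large $j$ the function $N(0,\cdot)$ is uniformly bounded on the sets $Q^*$. Since $\P(\tau\leq t|\F_t)=q(B_t)$,
\begin{align*}
r^2\,\P(\Delta_j)&\leq\sum_Q\int_0^\infty\P\big(\tau\leq t,\ B_t\in Q^*,\ q(B_t)\leq\eta_Q\big)\,dt\\
&\leq\sum_Q\eta_Q\int_{Q^*}N(0,x)\,dx\leq C\,r^{2+\varepsilon}.
\end{align*}
By the Borel--Cantelli lemma, only finitely many $\Delta_j$ occur. By H\"older continuity, the requirement $B_{\tau+\delta}\in Q^*$ is met for all large $j$. So for all large $j$ there is $\delta_j\in[r^2,2r^2]$ such that
\[
q(B_{\tau+\delta_j})>r^{2-n+(n+1)\varepsilon}\,e_K(\mathrm B(B_\tau,r)).
\]
The lower limit defining $D$ may be taken along $r=2^{-j}$. Therefore $2\chi\leq D(B_\tau)-n+2+(n+1)\varepsilon$, and we let $\varepsilon\downarrow0$.

\emph{Step 3. The universal bound.} Suppose that $\chi>199/200$ with positive probability on $\{\tau>0\}$. By the identity just proved, for some $T$ the event
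\[
\Lambda:=\{0<\tau\leq T,\ D(B_\tau)>n-\tfrac1{100}\}
\]
has positive probability. It is of the form required in Theorem \ref{main}. Since $\log V^\delta\geq0$, Fatou's lemma gives
\[
\liminf_{\delta\downarrow0}\frac{H_\Lambda(\delta)}{\log(1/\delta)}\geq\E[\chi|\Lambda]>\frac{199}{200},
\]
which contradicts \eqref{e:main}.
\end{proof}

\subsection{Harmonic measure}

For an open set $O\subset\R^n$ and $x\in O$, let $\omega^x_O$ be the law of the first exit position from $O$ of a Brownian motion started at $x$, on the event that it exits.

\begin{theorem}\label{th:harm}
Let $n\geq3$, let $O\subset\R^n$ be open, and let $x\in O$. Then $\omega^x_O$ is carried by a Borel set of Hausdorff dimension at most $n-\frac1{100}$. The same is true of the equilibrium measure of any compact subset of $\R^n$.
\end{theorem}

\begin{proof}
Let $K$ be compact. If $K$ is polar, then $e_K=0$. Otherwise, translate $K$ so that $0\notin K$. By Theorem \ref{th:dim} and \eqref{chung}, the measure $e_K$ is carried by the Borel set $\{\xi\in K:D(\xi)\leq n-\frac1{100}\}$. A set on which a finite measure has lower local dimension at most $a$ has Hausdorff dimension at most $a$, see \cite[Proposition 2.3]{falconer}. This proves the second assertion.

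For the first, we may take $x=0$. Let $y^*:=y/|y|^2$, and let
\[
K:=\{y^*:y\in\R^n\setminus O\}\cup\{0\},
\]
which is compact. Let $e_K^*$ be the image of $e_K$ under $y\mapsto y^*$; it is well defined since $e_K$ has no atoms. The Kelvin transform exchanges the equilibrium problem for $K$ with the balayage of the unit mass at $0$ onto $\R^n\setminus O$, see \cite[Chapter IV, \S5]{landkof}. Precisely,
\[
\omega^0_O(dy)=c_n|y|^{n-2}\,e_K^*(dy).
\]
The inversion is a diffeomorphism of $\R^n\setminus\{0\}$, so it preserves Hausdorff dimension.
\end{proof}

\begin{remark}
If $K$ is a ball, then $D=n-1$ on its boundary, and the exponent in Theorem \ref{th:dim} is $1/2$. Wolff \cite{wolff} constructed a domain in $\R^3$ whose harmonic measure is not carried by any set of dimension $2$. After inversion it gives a last passage time whose exponent exceeds $1/2$ with positive probability. By the argument of Step 3, the best coefficient of $\log(1/\delta)$ in \eqref{e:main} therefore lies in $(\frac12,\frac{199}{200}]$.
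\end{remark}

\appendix
\section{Auxiliary lemmas}
\label{app}

The first lemma is a standard consequence of Girsanov's theorem.

\begin{lemma}\label{l:girsanov}
Let $W$ be a Brownian motion in a filtration $(\mathcal H_r)_{r\in[0,a]}$, let $\zeta$ be $\mathcal H_0$-measurable, and let $X=W+\int_0^\cdot\beta_v\,dv$ with $\beta$ progressively measurable. If $S$ is a measurable set such that $(\zeta,X)\in S$ a.s., then
\[
\P((\zeta,W)\in S)\geq\exp\Big(-\frac12\E\int_0^a|\beta_v|^2dv\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $J:=\int_0^a|\beta_v|^2dv$ is integrable. Put $Y:=\exp(-\int_0^a\beta\cdot dW-J/2)$. Girsanov's theorem applies to the drift switched off when its energy reaches $j$, and the change of measure preserves the law of $\zeta$. On $\{J<j\}$ the switching has no effect, so
\[
\P((\zeta,W)\in S)\geq\E\big[Y\id_{\{J<j\}}\id_S(\zeta,X)\big]=\E\big[Y\id_{\{J<j\}}\big].
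\]
Let $j\to\infty$, and use $\E[Y]\geq\exp\E[\log Y]=\exp(-\E[J]/2)$.
\end{proof}

The second lemma is deterministic. It says that the length of each gap of a set can be handed over, as a multiplicative weight, to the points just on its left.

\begin{lemma}\label{l:kraft}
Let $F\subset\R$ be a finite union of compact intervals. For $u\leq y$ put
\[
w_y(u):=\exp\Big(\frac35\int_0^\infty\id_{\{(u+v,\,u+2v)\subset(-\infty,y)\setminus F\}}\frac{dv}v\Big).
\]
Then $\int_{F\cap[x,y]}w_y(u)\,du\leq y-x$ for all $x\leq y$.
\end{lemma}

\begin{proof}
For $z>0$ let $\rho(z):=\max\big(1,\frac{1+z}{2z}\big)^{3/5}$. This function is nonincreasing and equals $1$ on $[1,\infty)$. Since $(1+z)^{3/5}\leq1+\frac35z$,
\begin{equation}\label{rho}
\int_0^\infty(\rho(z)-1)\,dz\leq2^{-3/5}\Big(\frac52+\frac37\Big)-1<1 .
\end{equation}
Call the components of $(x,y)\setminus F$ gaps. If $(a,b)$ is a gap and $u<a$, then $(u+v,u+2v)\subset(a,b)$ exactly when $a-u\leq v\leq(b-u)/2$. So this gap contributes the factor $\rho\big(\frac{a-u}{b-a}\big)$ to $w_y(u)$.

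We use induction on the number of gaps. If there is none, then $w_y=1$ on $[x,y]$. Otherwise let $(a,b)$ be a longest gap, and let $u\in F\cap[x,a)$. A gap to the right of $(a,b)$ is farther from $u$ than its own length, so it contributes the factor $1$. Hence
\[
w_y(u)=w_a(u)\,\rho\Big(\frac{a-u}{b-a}\Big).
\]
By the induction hypothesis, the measure $\id_F(u)w_a(u)\,du$ gives mass at most $a-x'$ to $[x',a]$, for every $x'\in[x,a]$. The second factor above is nondecreasing in $u$. Integrating over its level sets and using \eqref{rho}, we get
\[
\int_{F\cap[x,a]}w_y(u)\,du\leq\int_x^a\rho\Big(\frac{a-u}{b-a}\Big)du\leq(a-x)+(b-a).
\]
The induction hypothesis also gives $\int_{F\cap[b,y]}w_y(u)\,du\leq y-b$. Adding the two bounds completes the proof.
\end{proof}

\end{document}
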